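# Fault Tolerant Stabilization of Multi-Hop Control Networks by a Single Linear Controller, with Sharp Bounds on Its Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Multi-hop Control Network (MCN), a plant and its controller exchange data over scheduled wireless links that carry positive weights. Known conditions decide whether the weights can keep every faulty configuration stabilizable and detectable, each with its own controller. We prove that the same conditions yield one linear periodic controller for all configurations, with no fault detection. If the failures produce $m$ distinct transfer matrices, period $\max\{1,m-1\}$ suffices, whatever the order of the plant. This holds for all SISO plants, and for MIMO plants with no sampled eigenvalue in $(-\infty,-1]$. We then consider SISO plants and up to $r$ failures in an actuation network with $r+1$ disjoint paths. The least period that suffices for all stabilizable and detectable plants lies between $r$ and $2^{r+1}-2$. It equals $r$ when the paths have equal delays, and the upper bound is also attained.

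## 1. Introduction

Wireless control loops often relay their data through several nodes, any of which may fail. Sending the data along several paths protects against disconnection. However, each failure then changes the dynamics seen by the controller.

Di Benedetto, D'Innocenzo and Serra [1] studied this effect for SISO plants. Their main theorem gives necessary and sufficient conditions for the existence of link weights that make the MCN controllable under every failure configuration in a given set. Its corollaries treat stabilizability, observability and detectability. These results supply one controller per configuration, so the loop also needs a fault detector to choose among them. The paper ends by asking when a single linear time-invariant (LTI) controller is enough.

Our first result, Theorem 2 in Section 5, strengthens the conclusion. Whenever the configurations can be stabilized separately, one linear periodic controller stabilizes them all. Its period depends only on the number of distinct faulty behaviors, and it achieves every decay rate that is achievable in all the configurations separately. The scheduling and the failure set are arbitrary. MIMO plants are covered provided that no eigenvalue to be moved is real and negative, which is automatic in the SISO case. The proof rests on a simultaneous stabilization theorem established in Section 4.

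Our second result, in Section 6, shows that these periods cannot be lowered in the worst case over SISO plants. Suppose that the actuation network stays connected under any $r$ link or relay failures. For every such network and scheduling, some plant requires period at least $r$, however the positive weights are chosen. Period $r$ suffices when there are $r+1$ disjoint paths of equal delay. The worst networks require exactly $2^{r+1}-2$. Thus a single LTI controller always exists for one failure and equal delays, and cannot be guaranteed for two failures.

Section 7 gives an explicit controller of period two.

## 2. Related work

The MCN model comes from [2], and weighted redundancy was added in [1]. Later papers treat failure detection [3], MIMO plants [4, 5] and malicious nodes [6]. They pair controllability of each configuration with detection of the fault. Park and Sahai [7] give cut conditions for stabilization over LTI relay networks. Outside the network setting, Stoustrup and Blondel [8] obtain one LTI controller that tolerates a single sensor failure, assuming detectability from each output.

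For LTI controllers, simultaneous stabilization of two plants is decided on the real axis [9, 10], while for three plants it is not [11]. Generic MIMO families are treated in [12]. Khargonekar, Poolla and Tannenbaum [13] showed that periodic control stabilizes any finite family, by a construction whose period grows with the orders of the plants. The mere existence of a periodic controller is therefore known. Das and Kar [14] study pole placement for $M$ plants with period $M$. Arbitrary pole placement at a fixed period must exclude some plants, as identity (6) below shows. Our contribution is the period $m-1$ without genericity assumptions, together with matching lower bounds. We know of no earlier bounds of this kind.

We use the lifting technique of [13] and the interpolation by zero-free functions of [9]. The lower bounds use a lemma in the tradition of Bloch and Cartan [15]. It is a form of the modified Cartan conjecture, recently proved by Eremenko, Xu and Zhang [16] by means of a quantitative Wronskian estimate. We claim no novelty for the lemma or for that estimate. The Appendix proves the versions we need.

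## 3. Modeling of MCNs

We write transfer functions in the delay variable $\lambda=1/z$. The closed unit disc is $\overline{\mathbb D}$. We use the model of [1], with one channel per signal as in [5].

**Definition 1.** A MCN $\mathcal N$ consists of:

- a continuous-time plant $(A,B,C)$ with $p$ inputs and $q$ outputs;
- for each input, an acyclic graph from the controller to the actuator, and for each output, an acyclic graph from the sensor to the controller (the *channels*);
- a scheduling, which assigns to each link of each channel one time slot in a frame of duration $T$;
- a positive weight $W(e)$ for each link of each channel.

In its slot, a link stores $W(e)$ times the value of its tail node. The value of a node is the sum stored on its incoming links, except that the source holds the current sample. The plant is sampled with a zero-order hold once per frame. This gives $(A_T,B_T,C)$, with transfer matrix $P(\lambda)$.

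**Definition 2.** A failure configuration $f$ is a set of links, and $\mathcal N_f$ is obtained by setting their weights to zero. A relay failure is the failure of all links at that node. A channel is *connected under $f$* if some path from its source to its sink avoids $f$.

By [1, Proposition 1], a channel of $\mathcal N_f$ has transfer function
$$\sum_{\rho\text{ avoiding }f}W(\rho)\lambda^{\delta(\rho)}. \tag{1}$$
Here $W(\rho)$ is the product of the weights on the path $\rho$. The delay $\delta(\rho)\ge1$ depends only on the scheduling. It is $1$ if the links are scheduled in path order, and it is the number of links if they all share one slot.

Hence $\mathcal N_f$ has transfer matrix
$$H_f=G^f_{\mathcal O}\,P\,G^f_{\mathcal R},$$
where $G^f_{\mathcal R}$ and $G^f_{\mathcal O}$ are diagonal with entries (1). Its state consists of the plant state and the stored values. Each stored value is overwritten once per frame by upstream data, so the state matrix of every channel is nilpotent.

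**Definition 3.** An *$N$-periodic controller* is a real, causal, finite-dimensional linear controller whose matrices repeat every $N$ frames. For $0<\sigma\le1$, it *$\sigma$-stabilizes* a system if the closed-loop transition matrix over $N$ frames has spectral radius less than $\sigma^N$. A system is *$\sigma$-stabilizable* (*$\sigma$-detectable*) if it has no uncontrollable (unobservable) eigenvalue of modulus at least $\sigma$. We omit $\sigma$ when it equals $1$.

Period $1$ means LTI. The controller is never told which links have failed.

Grouping $N$ consecutive samples turns $H=\sum_tH_t\lambda^t$ into its *lifting* $\hat H(\mu)$. The $(i,j)$ block of the lifting is $\sum_kH_{kN+i-j}\mu^k$, for $0\le i,j<N$. Lifting respects sums and products. For $\mu\neq0$, a Vandermonde change of coordinates that does not depend on $H$ gives
$$\hat H(\mu)\sim\operatorname{diag}\big(H(\lambda):\lambda^N=\mu\big). \tag{2}$$

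Call a real polynomial matrix $K(\mu)=[X\ \ Y]$ of size $pN\times(p+q)N$ *causal* if $X(0)$ and $Y(0)$ are block lower triangular and $X(0)$ is invertible. We record the standard stability test.

**Proposition 1.** *Consider finitely many systems with state matrices $\mathcal A_i$ and transfer matrices $H_i=Z_iD_i^{-1}$, where $Z_i,D_i$ are real polynomial matrices, $D_i(0)=I$ and $Z_i(0)=0$. Assume that $\det D_i$ and $\det(I-\lambda\mathcal A_i)$ have the same zeros in $\overline{\mathbb D}$, with multiplicity. One $N$-periodic controller stabilizes all the systems if and only if, for some causal $K$, the polynomials*
$$\Delta_i=\det(X\hat D_i+Y\hat Z_i)$$
*have no zeros in $\overline{\mathbb D}$.*

*Proof:* Let the controller have lifted transfer matrix $-X^{-1}Y$ and transition matrix $\Phi_c$ over one period. The closed-loop transition matrix $\Phi_i$ satisfies
$$\det(I-\mu\Phi_i)=\frac{\det(I-\mu\Phi_c)}{\det X}\cdot\frac{\det(I-\mu\mathcal A_i^N)}{\det\hat D_i}\cdot\Delta_i. \tag{3}$$
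By (2), the middle factor has no zeros or poles in $\overline{\mathbb D}$.

Given a controller, take $X,Y$ left coprime with $X(0)=I$. Then $K$ is causal and the first factor is a polynomial, so stability forces $\Delta_i$ to be zero-free. Conversely, a causal $K$ defines the periodic recursion $X\hat u=-Y\hat y$. Realize it by storing past inputs and outputs. The first factor is then a nonzero constant. ∎

The assumption holds for a right coprime factorization of a stabilizable and detectable system. It also holds for any SISO MCN with $D=\det(I-\lambda A_T)$.

## 4. Simultaneous stabilizability with period $m-1$

The next theorem shows that a condition on a real segment is sufficient once the period reaches $m-1$.

**Theorem 1.** *Let a finite family of stabilizable, detectable, strictly causal systems have $m$ distinct transfer matrices, with right coprime factorizations $H_i=Z_iD_i^{-1}$, $D_i(0)=I$. Suppose that there are real polynomial matrices $X_0,Y_0$ such that*
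$$\det(X_0D_i+Y_0Z_i)\neq0\quad\text{on }[-1,1],\qquad i=1,\dots,m. \tag{4}$$
*Then, for every $N\ge\max\{1,m-1\}$, one $N$-periodic controller stabilizes the whole family.*

*Proof:* Put $V_i=\begin{bmatrix}D_i\\Z_i\end{bmatrix}$ and $\hat V_i=\begin{bmatrix}\hat D_i\\\hat Z_i\end{bmatrix}$. Both have full column rank at every nonzero point, by coprimeness and (2).

We use the following fact twice. Let $\Sigma$ be a manifold of nonreal complex numbers, of real dimension $d$. Let $K,V$ be polynomial matrices, with $V$ of full column rank on $\Sigma$. Let $\mathcal S$ be a finite union of manifolds of complex matrices, each of real codimension greater than $d$. Then, for almost all real matrices $E_1,E_2$,
$$(K(w)+wE_1+w^2E_2)V(w)\notin\mathcal S\qquad\text{for all }w\in\Sigma.$$
Indeed, $w$ and $w^2$ form a real basis of $\mathbb C$, so the left side is a submersion in $(w,E_1,E_2)$. The preimage of $\mathcal S$ has codimension greater than $d$, and its projection to $(E_1,E_2)$ is a null set.

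**Step 1: the real segment.** Apply the fact to $[X_0\ Y_0]$ and each $V_i$. Take for $\Sigma$ the nonreal $\lambda$ with $\lambda^N$ real, and for $\mathcal S$ the singular matrices. Here $d=1$ and the codimension is $2$. After a small perturbation, (4) holds at every $\lambda$ with $\lambda^N\in[-1,1]$.

By (2), $K=[\hat X_0\ \hat Y_0]$ is causal and each $\Delta_i=\det(K\hat V_i)$ is nonzero on $[-1,1]$. The latter property survives small perturbations of the coefficients.

**Step 2: all rows but the last.** Let $K'$ be the first $pN-1$ rows of $K$, and let $k$ be the last row. Expansion along the last row gives
$$\Delta_i=k\,v_i,$$
where the polynomial vector $v_i$ depends only on $K'$ and $\hat V_i$. If $K'\hat V_i$ has full row rank at a point, then $v_i$ is nonzero there and spans $\ker K'\cap\operatorname{range}\hat V_i$.

We claim that almost every perturbation $K'+\mu E_1+\mu^2E_2$ has two properties:

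(a) $v_i(\mu)\ne0$ for every $i$ and every nonreal $\mu$;

(b) $v_1,\dots,v_m$ are linearly independent over $\mathbb R(\mu)$.

Property (a) follows from the fact with $d=2$, since rank-deficient matrices of size $(pN-1)\times pN$ have real codimension $4$. If $pN=1$, then $v_i=\hat V_i$ and (a) is immediate.

For (b), choose a real $\mu_0\ne0$ such that, at each of its $N$-th roots $\lambda_1,\dots,\lambda_N$, the $D_i$ are invertible and the $H_i$ are pairwise distinct. The minors of $[v_1\cdots v_m](\mu_0)$ are polynomials in the entries of $K'(\mu_0)$. It therefore suffices to find one complex value of $K'(\mu_0)$ that makes these vectors independent.

In the coordinates (2), the range of $\hat V_i(\mu_0)$ is
$$\{(u_l,y_l)_{l=1}^N:\ y_l=H_i(\lambda_l)u_l\}.$$
Choose a column $\xi\ne0$ and a row $\eta$ such that, for each $l$, the numbers $h_{il}=\eta H_i(\lambda_l)\xi$ are distinct. Set $h_{ll}=0$ if $l>m$. Fix a row $\xi'$ with $\xi'\xi=1$, and define the linear forms
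$$t_l=\xi'u_l\quad(l\le N),\qquad t_{N+1}=\eta y_N-h_{NN}t_N.$$
Take as rows of $K'(\mu_0)$ the $(p-1)N+(N-1)$ equations
$$u_l\in\mathbb C\xi\quad(l\le N),\qquad t_{l+1}=\eta y_l-h_{ll}t_l\quad(l<N).$$
On the range of $\hat V_i(\mu_0)$, their solutions form a line parametrized by $t_1$, on which
$$t_l=t_1\prod_{s<l}(h_{is}-h_{ss}),\qquad l\le N+1.$$
Since $m\le N+1$, the matrix $(t_l(v_i))_{l,i\le m}$ is defined. Its entries vanish for $l>i$ and are nonzero for $l=i$. This proves (b).

Fix a small perturbation satisfying (a) and (b). It does not change $K(0)$.

**Step 3: the last row.** Let $h$ be a nonzero $m\times m$ minor of $[v_1\cdots v_m]$. By (a), adding a small generic real constant row to $k$ makes every $\Delta_i$ nonzero at the nonreal zeros of $h$. Thus $\Delta_i$ and $h$ have no common zero in $\overline{\mathbb D}$. All $\Delta_i(0)$ equal $\det X(0)$. After changing the sign of $k$ if necessary, all $\Delta_i$ are positive on $[-1,1]$.

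Near each zero of $h$ in $\overline{\mathbb D}$, choose a branch of $\log\Delta_i$. Take real branches at real zeros and conjugate branches at conjugate zeros. Hermite interpolation gives a real polynomial $\ell_i$ such that $(e^{\ell_i}-\Delta_i)/h$ is holomorphic near $\overline{\mathbb D}$.

Let $s_i$ be a Taylor polynomial of this quotient. It is real, and for large degree $\Delta_i+hs_i$ is uniformly close to $e^{\ell_i}$ on $\overline{\mathbb D}$. Hence $\Delta_i+hs_i$ has no zero there.

The adjugate of the submatrix defining $h$ gives a real polynomial row $k'$ with $k'v_i=hs_i$ for all $i$. Replace $k$ by $k+k'$. All determinants are now zero-free in $\overline{\mathbb D}$. Block triangularity puts no restriction on the last row, and $\det X(0)=\Delta_i(0)\ne0$. So $K$ is causal, and Proposition 1 applies. ∎

## 5. Fault tolerant stabilizability of MCNs by one controller

Let $\mathcal F$ be a set of failure configurations containing $\varnothing$. Let $B_f$ and $C_f$ consist of the columns of $B_T$ and the rows of $C$ whose channels are connected under $f$.

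Call the weights *$\sigma$-admissible* if $\mathcal N_f$ is $\sigma$-stabilizable and $\sigma$-detectable for every $f\in\mathcal F$. Let $m(W)\le|\mathcal F|$ be the number of distinct matrices $H_f$.

**Theorem 2.** *Let $0<\sigma\le1$. Assume that the plant is SISO, or that $A_T$ has no eigenvalue in $(-\infty,-\sigma]$. There exist weights and one controller of period $\max\{1,|\mathcal F|-1\}$ that $\sigma$-stabilizes every $\mathcal N_f$, $f\in\mathcal F$, if and only if:*

1. *$(A_T,B_f)$ is $\sigma$-stabilizable for each $f\in\mathcal F$;*
2. *$(C_f,A_T)$ is $\sigma$-detectable for each $f\in\mathcal F$.*

*In that case almost all weights are $\sigma$-admissible. For any $\sigma$-admissible weights, such a controller exists with every period $N\ge\max\{1,m(W)-1\}$.*

*Proof:* The channels are nilpotent. By the Hautus test, $z\ne0$ is therefore an uncontrollable eigenvalue of $\mathcal N_f$ exactly when
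$$[\,zI-A_T\quad B_TG^f_{\mathcal R}(1/z)\,]$$
loses row rank. The dual test holds for unobservable eigenvalues.

(**Sufficiency**) For a connected channel and fixed $\lambda\ne0$, expression (1) is a nonzero polynomial in the weights, because distinct paths give distinct monomials. So for almost all weights, no connected channel vanishes at the reciprocal of an eigenvalue of $A_T$. This is the non-cancellation condition of [1]. Together with Conditions 1 and 2, it gives admissibility.

The eigenvalue assumption also holds in the SISO case. A negative eigenvalue of $e^{AT}$ is the image of two distinct conjugate eigenvalues of $A$. Its geometric multiplicity is at least two, so one input cannot control it. By Condition 1, its modulus is less than $\sigma$.

Fix any admissible weights. Multiply all states and signals at frame $k$ by $\sigma^{-k}$. This replaces $\lambda$ by $\lambda/\sigma$ and $A_T$ by $A_T/\sigma$. It preserves periods, nilpotency and the nonnegativity of the coefficients in (1). We may thus take $\sigma=1$, and it remains to verify (4).

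Take right coprime factorizations $P=ZD^{-1}$ and $H_f=Z_fD_f^{-1}$, with $D(0)=D_f(0)=I$. Put $d=\det D$ and $d_f=\det D_f$. Both have the same zeros in $\overline{\mathbb D}$ as $\det(I-\lambda A_T)$, so $d/d_f$ has no zeros or poles there.

Choose $X_0=D^{\top}$ and $Y_0=\varepsilon Z^{\top}$, with $\varepsilon>0$. Then
$$X_0D_f+Y_0Z_f=D^\top(I+\varepsilon P^\top H_f)D_f.$$
For a set $I$ of outputs and a set $J$ of inputs with $|I|=|J|$, let $g^f_{IJ}$ be the product of their channel polynomials. Expansion in principal minors and the Cauchy–Binet formula give
$$\frac d{d_f}\det(X_0D_f+Y_0Z_f)=\sum_{|I|=|J|}\varepsilon^{|J|}\,(d\det P_{IJ})^2\,g^f_{IJ}. \tag{5}$$
Each $d\det P_{IJ}$ is a polynomial, since up to sign it is a maximal minor of $\begin{bmatrix}D\\Z\end{bmatrix}$.

On $[-1,0]$, the term with $I=J=\varnothing$ is $d^2$, which is positive by the eigenvalue assumption. For small $\varepsilon$, the sum is positive there for every $f$.

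On $(0,1]$, all terms are nonnegative. The maximal minors of $\begin{bmatrix}D_f\\Z_f\end{bmatrix}$ are $\pm(d_f/d)(d\det P_{IJ})g^f_{IJ}$. By coprimeness, one of them is nonzero at each point. The corresponding term of (5) is then positive.

Hence (4) holds, and Theorem 1 gives the controller.

(**Necessity**) If Condition 1 or 2 fails for some $f$, then for all weights $\mathcal N_f$ has an uncontrollable or unobservable eigenvalue $z$ with $|z|\ge\sigma$. Under any $N$-periodic controller, $z^N$ is an eigenvalue of the closed-loop transition matrix. ∎

In the setting of [1], with the plant conditions read after sampling, we obtain the following.

**Corollary 1.** *Let the sampled SISO plant be controllable and observable, and let both channels be connected under each $f\in\mathcal F$. For almost all weights and every $\sigma\in(0,1]$, one controller of period $\max\{1,|\mathcal F|-1\}$ $\sigma$-stabilizes all the $\mathcal N_f$.*

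**Corollary 2.** *For each controller given by Theorem 2, there is a number $\tau$ such that the loop is exponentially stable whenever the configuration switches within $\mathcal F$ at frame boundaries at least $\tau$ frames apart.*

*Proof:* The closed loops share one state space. There are $c\ge1$ and $\beta<1$ such that each of them has $k$-step transition matrices of norm at most $c\beta^k$, from any starting frame. Choose $\tau$ with $c\beta^\tau<1$. ∎

## 6. Minimal period of a fault tolerant controller

In this section plants are SISO and $\sigma=1$. A *network* means the two graphs with their scheduling.

Let $r\ge1$, and let $\mathcal F_r$ consist of all failures of at most $r$ links or relays of the actuation graph. Call a network *$r$-tolerant* if both channels are connected under every $f\in\mathcal F_r$. By Menger's theorem, the actuation graph then contains $r+1$ paths that are disjoint except at their endpoints.

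**Definition 4.** For an $r$-tolerant network, $N^*$ is the least $N$ with the following property. For every plant that is stabilizable and detectable after sampling, there are weights and one $N$-periodic controller that stabilize all $\mathcal N_f$, $f\in\mathcal F_r$.

The weights are allowed to depend on the plant.

**Theorem 3.** *For every $r\ge1$:*

1. *every $r$-tolerant network satisfies $r\le N^*\le2^{r+1}-2$;*
2. *$N^*=r$ if the $r+1$ disjoint paths can be chosen with equal delays;*
3. *some $r$-tolerant network has $N^*=2^{r+1}-2$.*

*In each lower bound, one controllable and observable plant rules out all smaller periods and all positive weights.*

Equal delays can be arranged by scheduling the links of each path in order, if the frame is long enough. The proof uses the following lemma, which is proved in the Appendix.

**Lemma 1.** *Fix $\nu\ge1$ and a disc with center $\mu_*$. For each $n$, let $\varphi_1,\dots,\varphi_\nu$ be zero-free holomorphic functions on the disc, and let $c_j\in\mathbb C$ and $M_j\ge1$ satisfy*
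$$\varphi_j(\mu_*)=1,\qquad |c_j|\le e^{M_j},\qquad\sum_jc_j\varphi_j=1.$$
*All these data may depend on $n$. If $\mu_n\to\mu_*$, then for some $j$ we have $\log\varphi_j(\mu_n)=o(M_j)$ along a subsequence, where the logarithm vanishes at $\mu_*$.*

*Proof of Theorem 3:* (**Upper bounds**) Keep only the $r+1$ disjoint paths in the actuation graph. Each configuration leaves a nonempty subset of them, so $m(W)\le2^{r+1}-1$.

If the paths have a common delay $\delta$, give their links weight $1$ and choose generic sensing weights. The actuation polynomials are then $j\lambda^\delta$ with $1\le j\le r+1$. These weights are admissible, and $m(W)\le r+1$.

Theorem 2 gives the stated periods. By (3), the controller also stabilizes the full network with zero weights on the unused links. By continuity, it still does so when those weights are small and positive.

(**Test plants**) To exclude all periods $N\le N_0$, put $L=N_0!$. Given distinct $s_0,\dots,s_J\in(0,1/4]$, define $P_\varepsilon=b/a_\varepsilon$ by
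$$b=\lambda\prod_j\Big(1+\frac{\lambda^{2L}}{s_j^{2L}}\Big),\qquad a_\varepsilon=\Big(1-\frac\lambda2\Big)\prod_j\Big(1+\frac{\lambda^{2L}}{((1+\varepsilon)s_j)^{2L}}\Big).$$
For small $\varepsilon>0$, these polynomials are coprime and have equal degrees. A minimal realization has the eigenvalue $1/2$, and its other eigenvalues are nonreal. It is the sampling of the real plant with $A=T^{-1}\log A_T$, using the principal logarithm, and $B=(\int_0^Te^{At}dt)^{-1}B_T$.

Suppose that an $N$-periodic controller stabilizes all configurations. By Proposition 1, the polynomials
$$\Delta_f=\det(X\hat a_\varepsilon+Y\hat b\,\hat G_f),\qquad G_f=G^f_{\mathcal O}G^f_{\mathcal R},$$
are zero-free in $\overline{\mathbb D}$. For any $s\in\{s_0,\dots,s_J\}$, put
$$\mu_*=(se^{i\pi/(2L)})^N,\qquad\mu_\varepsilon=(1+\varepsilon)^N\mu_*.$$
Since $N$ divides $L$, (2) gives $\hat b(\mu_*)=0$ and $\hat a_\varepsilon(\mu_\varepsilon)=0$. Therefore
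$$\frac{\Delta_f}{\Delta_{f'}}(\mu_*)=1,\qquad\frac{\Delta_f}{\Delta_{f'}}(\mu_\varepsilon)=\prod_{\lambda^N=\mu_\varepsilon}\frac{G_f(\lambda)}{G_{f'}(\lambda)}. \tag{6}$$
For $f,f'\in\mathcal F_r$, the sensing polynomial cancels in this ratio.

We use several radii to handle all weights at once. Given $\Gamma>1$, take $s_j=\frac14(5\Gamma^2)^{-j}$. Two nonzero monomials of different degrees have moduli within a factor $\Gamma$ only when $|\lambda|$ lies in an interval with endpoint ratio at most $\Gamma^2$. Such an interval meets at most one $[s_j/2,2s_j]$. Hence, for any list of at most $J$ such pairs, some $s=s_j$ is *separating*: in every pair, one monomial exceeds the other in modulus by a factor $\Gamma$ throughout $s/2\le|\lambda|\le2s$.

In both arguments below, suppose for contradiction that weights and a controller with $N\le N_0$ exist along a sequence $\varepsilon\to0$. Passing to a subsequence, we fix $N$, the separating radius and all orderings.

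(**Lower bound in 1**) Let $r\ge2$ and $N_0=r-1$. Let $k\ge r+1$ be the number of links that leave the controller and lie on a path to the actuator. Let $F_i\ne0$ be the part of (1) contributed by the paths that start with link $i$. Let $\bar\delta$ be the largest delay.

Take $\Gamma=4\bar\delta(k+1)$ and $J=2^k\bar\delta^2$. Choose $s$ separating for the pairs of terms within each subset sum $Q$ of the $F_i$. On the circle $|\lambda|=t:=(1+\varepsilon)s$, every such $Q$ satisfies
$$Q(t)\ge|Q(\lambda)|\ge\Big(1-\frac{2\bar\delta}\Gamma\Big)Q(t)=\frac{2k+1}{2k+2}\,Q(t). \tag{7}$$

Order the links so that $F_1(t)\ge\dots\ge F_k(t)$. For $S\subseteq\{1,\dots,N+1\}$, put
$$Q_S=\sum_{i\in S}F_i+\sum_{i>N+1}F_i.$$
This is the actuation polynomial after at most $N+1\le r$ link failures. Write $\Delta_S$ for the corresponding determinant. The ordering gives $Q_S(t)\ge(1+1/k)Q_\varnothing(t)$ for $S\ne\varnothing$. By (6) and (7), the functions $\varphi_S=\Delta_S/\Delta_\varnothing$ satisfy
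$$\varphi_S(\mu_*)=1,\qquad|\varphi_S(\mu_\varepsilon)|\ge1+\frac1{2k}\qquad(S\neq\varnothing). \tag{8}$$

The determinant has size $N$, so it is a polynomial of degree at most $N$ in the $N+1$ indicators of $S$. Its alternating sum over $S$ therefore vanishes, that is,
$$\sum_{S\ne\varnothing}(-1)^{|S|+1}\varphi_S=1.$$
Lemma 1, with all $M_S=1$, contradicts (8).

(**Lower bound in 3**) Let $k=r+1$ and $N_0=2^k-3$. Take $k$ disjoint actuation paths with $L,2L,\dots,kL$ links, all scheduled in one slot, and a single sensing link. Since $N$ divides $L$, each path lifts to a scalar matrix $t_i(\mu)I$, where $t_i$ is a monomial.

Take $\Gamma=3$ and $J=k^2$, and choose $s$ separating for the path monomials. After renumbering, $|t_{i+1}|\ge3|t_i|$ on a fixed small disc $\Omega$ centered at $\mu_*$. For $S\subseteq\{1,\dots,k\}$, put
$$g_S=\sum_{i\in S}t_i,\qquad\pi_S=\prod_{S'\ne S}(g_S-g_{S'}),$$
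where $S'$ ranges over all subsets, including $\varnothing$.

If $i$ is the largest index at which $S$ and $S'$ differ, then $\frac12|t_i|\le|g_S-g_{S'}|\le\frac32|t_i|$. For each $S$ and $i$, there are $2^{i-1}$ such sets $S'$. Hence all the $|\pi_S|$ are comparable on $\Omega$, with constants independent of $\varepsilon$.

Let $\Delta_S$ be the determinant when exactly the paths in $S\ne\varnothing$ survive. For fixed $\mu$, it is the value at $g_S$ of one polynomial of degree at most $N\le2^k-3$. The divided difference of that polynomial at the $2^k-1$ points $g_S$ vanishes:
$$\sum_{S\ne\varnothing}\frac{g_S\Delta_S}{\pi_S}=0.$$
Use the index $1$ for $\{1\}$. For $S\ne\varnothing,\{1\}$, define
$$\psi_S=-\frac{g_S\pi_1}{g_1\pi_S},\qquad c_S=\psi_S(\mu_*),\qquad\varphi_S=\frac{\psi_S}{c_S}\frac{\Delta_S}{\Delta_1},\qquad R_S=\Big|\frac{t_{\max S}}{t_1}(\mu_*)\Big|\ge3.$$
Then $\sum c_S\varphi_S=1$ and $\varphi_S(\mu_*)=1$. On $\Omega$, $|\psi_S|$ is comparable to $R_S$. So Lemma 1 applies with $M_S=C+\log R_S$, for a constant $C$.

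The functions $\psi_S/c_S$ are uniformly bounded, so their values at $\mu_\varepsilon$ tend to $1$. By (6),
$$\log|\varphi_S(\mu_\varepsilon)|=N\log\Big|\frac{g_S}{g_1}(\mu_\varepsilon)\Big|+o(1)\ge\log\frac{R_S}2-o(1).$$
Since $R_S\ge3$, this is at least a fixed positive multiple of $M_S$, for every $S$. This contradicts Lemma 1. ∎

The period in Theorem 2 is also exact for fixed weights, with failures allowed in both graphs.

**Theorem 4.** *Fix a network, its weights, and a set $\mathcal F$ under which both channels stay connected. Let the products $G_f=G^f_{\mathcal O}G^f_{\mathcal R}$ take $m$ distinct values. Assume that $N=1$, or that within each channel all paths have the same delay. Every plant for which the weights are admissible has one $N$-periodic controller stabilizing all $\mathcal N_f$, $f\in\mathcal F$, if and only if $m\le N+1$.*

*Proof:* (**Sufficiency**) This is Theorem 2.

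(**Necessity**) Suppose that $G_0,\dots,G_{N+1}$ are distinct values. Use the test plants with $N_0=N$ and one radius $s$. Choose $s$ different from the moduli of the zeros of all the $G_f$ and of their nonzero differences. The weights are then admissible for small $\varepsilon$. Suppose that these plants can all be stabilized with period $N$.

Under either assumption, $g_i=G_i/G_0$ lifts to a scalar matrix. Thus $\Delta_i$ is the value at $g_i$ of one polynomial of degree at most $N$. Lagrange interpolation gives $\Delta_0=\sum_{i\ge1}\ell_i\Delta_i$. The coefficients $\ell_i$ are holomorphic and zero-free near $\mu_*$, and do not depend on $\varepsilon$.

Apply Lemma 1 with $c_i=\ell_i(\mu_*)$ and $\varphi_i=\ell_i\Delta_i/(c_i\Delta_0)$. Together with (6), it gives $g_i(\mu_*)^N=1$ for some $i\ge1$. If $N=1$, this contradicts the choice of $s$. With equal delays, $g_i$ is a positive constant different from $1$, which is again a contradiction. ∎

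In particular, for fixed weights and any scheduling, a single LTI controller is guaranteed for all such plants exactly when the failures produce at most two network transfer functions.

## 7. Example: stabilization under two failures

Let the sampled plant be $x(k+1)=\kappa x(k)+u(k)$, $y=x$, with $\kappa>1$. Use one sensing link and three disjoint two-hop actuation paths, scheduled in order. Give all links weight $1$. Under $\mathcal F_2$,
$$H_f=\frac{g\lambda^3}{1-\kappa\lambda},\qquad g\in\{1,2,3\}.$$

No LTI controller works for large $\kappa$. Otherwise the meromorphic function $-X(1-\kappa\lambda)/(Y\lambda^3)$ would omit $1,2,3$ in the unit disc, while taking the value $\infty$ at $0$ and the value $0$ at $1/\kappa$. Montel's theorem bounds such $\kappa$.

Period two works for every $\kappa$. Put $\alpha=1-\kappa^2\mu$ and
$$U_g=\Big(1+(g^{2/n}-1)\big(5(\kappa^2\mu)^4-4(\kappa^2\mu)^5\big)\Big)^n,$$
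where $n$ is an integer with $9\kappa^{10}(9^{1/n}-1)<1$. Each $U_g$ is zero-free in $\overline{\mathbb D}$. It is congruent to $1$ modulo $\mu^4$ and to $g^2$ modulo $\alpha^2$.

Define polynomials $c_0,c_1,c_2$ by $U_g=c_0+c_1g+c_2g^2$ for $g=1,2,3$. Then $c_0(0)=1$, $\alpha^2$ divides $c_0$ and $c_1$, and $\mu^4$ divides $c_1$ and $c_2$. The lifting of $\lambda$ is $\Lambda=\begin{bmatrix}0&\mu\\1&0\end{bmatrix}$. The matrices
$$X=\begin{bmatrix}1&0\\0&c_0/\alpha^2\end{bmatrix}(I+\kappa\Lambda),\qquad Y=\begin{bmatrix}-1&0\\c_1/(\alpha\mu^2)&c_2/\mu^3\end{bmatrix}$$
form a causal polynomial pair, and
$$\det\big(X(I-\kappa\Lambda)+gY\Lambda^3\big)=\det\begin{bmatrix}\alpha&-g\mu^2\\gc_2/\mu^2&(c_0+gc_1)/\alpha\end{bmatrix}=U_g.$$
By Proposition 1, this controller stabilizes the loop under every configuration in $\mathcal F_2$.

## 8. Conclusions

The conditions that make each faulty MCN stabilizable and detectable already allow one linear controller to stabilize them all, with a period independent of the plant order. For MIMO plants we assumed that no eigenvalue to be moved is real and negative. For SISO plants and $r$ actuation failures, the period needed for all plants ranges from $r$, with equal delays, to $2^{r+1}-2$.

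The lower bounds concern the worst plant, and a particular plant may need less. We have not bounded the order of the controller or its transients. Stability under switching is proved only with a dwell time, and arbitrary switching is not addressed.

## Appendix: proof of Lemma 1

Notation here is local. Write $\|g\|_t=\max_{|z|\le t}|g(z)|$. The first step is a Wronskian estimate of the kind proved in [16, Section 2].

**Lemma 2.** *There are $C,\theta>0$, depending only on $\nu$, with the following property. Let $g_1,\dots,g_\nu$ be holomorphic and bounded by $1$ on $|z|<2$. If their Wronskian is bounded by $w\in(0,1)$ on $|z|\le1/2$, then $\|\sum a_jg_j\|_{1/4}\le Cw^\theta$ for some constants with $\max|a_j|=1$.*

*Proof:* We first recall a minimum modulus bound. There is an absolute $B\ge1$ such that, if $|g|\le1$ on the unit disc, $|z_0|\le1/2$ and $g(z_0)\neq0$, then $|g|\ge|g(z_0)|^B$ on some circle $|z|=s\in[1/4,1/2]$.

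To see this, factor $g$ into a Blaschke product and a zero-free function bounded by $1$. Harnack's inequality handles the zero-free factor. A Blaschke factor $b_\alpha$ satisfies $|b_\alpha|\ge|s-|\alpha||/(1-s|\alpha|)$ on $|z|=s$. Therefore
$$\int_{1/4}^{1/2}\max_{|z|=s}\log\frac1{|b_\alpha|}\,ds\le C(1-|\alpha|)\le C'\log\frac1{|b_\alpha(z_0)|}.$$
Sum over the zeros and choose $s$ by averaging.

Let $W_j$ be the Wronskian of $g_1,\dots,g_j$, with $W_0=1$. All derivatives involved are uniformly bounded on the unit disc. Put $\gamma=1/(4B)$, and let $j\ge1$ be the least index with
$$\|W_j\|_{1/2}\le\tau:=w^{\gamma^{\nu-j}}.$$
If $j=1$, then $\|g_1\|_{1/4}\le\tau$. Otherwise $\|W_{j-1}\|_{1/2}>\tau^\gamma$, so $|W_{j-1}|\ge c\tau^{1/4}$ on some circle $|z|=s\in[1/4,1/2]$.

Near this circle, solve $\sum_{i<j}\alpha_i(z)g_i^{(l)}=g_j^{(l)}$ for $0\le l\le j-2$. Differentiation shows that $\sum\alpha_i'g_i^{(l)}$ is zero for $l<j-2$ and equals $W_j/W_{j-1}$ for $l=j-2$. Thus
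$$|\alpha_i'|\le C|W_j|/|W_{j-1}|^2\le C\tau^{1/2}.$$
Integrating along the circle gives $|g_j-\sum\alpha_i(s)g_i|\le C\tau^{1/2}$ on it, and hence inside it. Normalize the coefficients and take $\theta=\gamma^{\nu-1}/2$. ∎

*Proof of Lemma 1:* We may work on the unit disc with $\mu_*=0$. Put $h_j=\log\varphi_j$. By Schwarz's lemma, it suffices to prove:

$(*)$ for some $j$ and $\delta>0$, $\|h_j\|_\delta=O(M_j)$ along a subsequence.

We use induction on $\nu$. For $\nu=1$, $h_1=0$. Let $\nu\ge2$ and suppose that $(*)$ fails. Then $\|h_j\|_\delta/M_j\to\infty$ for all $j$ and $\delta$.

**No term can be removed.** No subsequence admits constants $c_j'$, one of them zero, such that $|c_j'|\le2e^{M_j}$ and $u=\sum c_j'\varphi_j\to1$ uniformly near $0$. Otherwise the induction hypothesis, applied to $u(0)\varphi_j/u$ with coefficients $c_j'/u(0)$ and bounds $M_j+1$, would give $(*)$. In particular, the functions $f_j=c_j\varphi_j$ satisfy $\liminf\|f_j\|_{1/8}>0$.

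**Growth.** From now on $n$ is large, and constants do not depend on $n$. Define the nondecreasing function
$$m(t)=2+\max_j\frac1{2\pi}\int_0^{2\pi}\log^+|f_j(te^{i\phi})|\,d\phi.$$
On $|z|\le1/4$ we have $\log|f_j|\le3m(1/2)$. Harnack's inequality and the lower bound on $\|f_j\|_{1/8}$ give $\log|c_j|\ge-Cm(1/2)$.

Since $\operatorname{Re}h_j=\log|f_j|-\log|c_j|$ has mean zero, its mean absolute value on $|z|=t\ge1/2$ is at most $Cm(t)$. The Schwarz integral formula yields
$$\|h_j^{(l)}\|_s\le\frac{C\,m(t)}{(t-s)^{l+1}},\qquad s<t,\quad0\le l\le\nu. \tag{9}$$
In particular $m(1/2)/M\to\infty$, where $M=\max M_j$.

Start at $t=1/2$, and replace $t$ by $t+1/m(t)$ as long as this more than doubles $m$. The increments total at most $2/m(1/2)<1/4$, and $m(3/4)$ is finite, so the process stops. We obtain $t\in[1/2,3/4]$ such that $T=m(t)$ satisfies $m(t+1/T)\le2T$ and $T/M\to\infty$.

**The Wronskian is small.** Let $\Xi=\det(\varphi_j^{(l)}/\varphi_j)_{0\le l<\nu,\,1\le j\le\nu}$. Differentiate $\sum f_j=1$ and apply Cramer's rule. This shows that $f_j\Xi$ is a cofactor of the same matrix. Its entries are polynomials in the derivatives of the $h_j$. By (9), both $\Xi$ and $f_j\Xi$ are bounded by $T^C$ on $|z|=t$. So on that circle
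$$\log|\Xi|\le C\log T-\log^+|f_j|.$$
For $|z|\le1/4$, the Poisson kernel of this circle is at least $1/3$. Choosing the index that attains $m(t)$, we get from subharmonicity
$$\|\Xi\|_{1/4}\le T^Ce^{-(T-2)/3}\le e^{-T/4}.$$

**Removing a term.** By (9) and Schwarz's lemma, $\|h_j\|_{2\delta}\le C_1\delta T$ for $\delta\le1/8$, with $C_1$ independent of $\delta$. Fix such a $\delta$ with $C_1\delta\le\theta/8$. The functions $e^{-C_1\delta T}\varphi_j(\delta z)$ satisfy Lemma 2 with $w=e^{-T/4}$. Hence
$$\Big\|\sum a_j\varphi_j\Big\|_{\delta/4}\le Ce^{-\theta T/8},\qquad\max|a_j|=1.$$

Choose $i$ maximizing $|a_i|e^{-M_i}$, and set $c_j'=c_j-c_ia_j/a_i$. Then $c_i'=0$, $|c_j'|\le2e^{M_j}$ and $|c_i/a_i|\le e^M$. Consequently
$$\Big\|\sum c_j'\varphi_j-1\Big\|_{\delta/4}\le Ce^{M-\theta T/8}\to0.$$
This removes a term, which was shown to be impossible. ∎
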